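\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newenvironment{pf}[1][Proof]{{\noindent\it #1:}}{\hfill $\blacksquare$\par}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Zero}{\mathbf{0}}
\newcommand{\Rank}{\operatorname{Rank}}
\newcommand{\Row}{\operatorname{Row}}
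\newcommand{\Tr}{\operatorname{Tr}}

\title{Auxiliary rows of linear codes over three-layer networks and the extremality of Reed--Solomon targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear code for computing a vector-linear function over a three-layer network delivers to the sink the target rows and, in general, some auxiliary rows. We ask how many auxiliary rows per function instance are unavoidable when each middle node observes at most $r$ of the $s$ sources, while the access sets, the number of middle nodes and the block length are free. Let the target over $\F_q$ have rank $k\ge2$, and let $\delta=s-k+1-r\ge0$. We show that $\delta/r$ auxiliary rows always suffice, and that $\F_q$-linear codes need exactly this many for every generalized Reed--Solomon target. This determines the linear computing capacity of these targets over the network with one middle node for each set of $r$ sources. We then show that the MDS property does not determine the answer. When $\delta\ge2$ and $r>20\delta$, an MDS target needs $\delta/r$ auxiliary rows if and only if it is generalized Reed--Solomon. When $\delta=2$, a random target over a sufficiently large field needs asymptotically half as many, as $k$ and $s/k$ grow.
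\end{abstract}

\begin{IEEEkeywords}
Network function computation, three-layer network, auxiliary rows, linear computing capacity, MDS codes, Reed--Solomon codes.
\end{IEEEkeywords}

\section{Introduction}

In many distributed systems, a collector wants several linear combinations of data that no single worker can access in full. Network function computation studies the communication needed for such tasks. Cut-set bounds are available for arbitrary networks \cite{AFKZ,GYYL}, but for vector-linear targets they can be loose even with three sources \cite{Guang}.

Xu and Ge \cite{XuGe} recently described all linear codes over a three-layer network through the row space received by the sink. This space contains the target rows and is generated by rows that individual middle nodes can compute. Its remaining directions are the \emph{auxiliary rows}. They have to be transmitted although the sink did not request them, and they also measure what the sink learns beyond the target. For a $k\times s$ maximum distance separable (MDS) target and access sets of size $r$, Xu and Ge showed that auxiliary rows become necessary below the threshold $r=s-k+1$, and they constructed suitable ones for cyclic access.

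This paper asks a quantitative question. \emph{Below the threshold, how many auxiliary rows does a given target need, and which targets need the most?} We fix the target $T$ and the access size $r$, and minimize over all networks and all block lengths. The resulting number of auxiliary rows per instance is denoted by $a_r(T)$. Then $k+a_r(T)$ is the least total download per instance of a linear code. We measure the distance to the threshold by
\[
    \delta\triangleq s-k+1-r .
\]

Earlier results point to the answer $k\delta/(k+r-1)$, which corresponds to a download of $ks/(k+r-1)$. This download is the cut-set limit of the cyclic network, and it is attained for every MDS target when $k$ divides $r-1$ \cite{XuGe}. When the access sets are optimized but only one instance is coded at a time, it is also the worst-case optimum over large fields, provided that $k+r-1$ divides $s$ \cite{NPME25,NPME26}. We show that the true worst case is $\delta/r$, which is smaller by the factor $kr/(k+r-1)$. One might also expect all MDS targets to behave alike, since their column sets have the same ranks, or generic targets to be the hardest. Both expectations turn out to be false.

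Our results, for $k\ge2$ and $\delta\ge0$, are the following.
\begin{enumerate}
\item Every rank-$k$ target over every finite field satisfies $a_r(T)\le\delta/r$. The code is explicit and has block length $\binom{s-k}{r-1}$ (Theorem~\ref{thm:universal}).

\item Every generalized Reed--Solomon (GRS) target satisfies $a_r(T)=\delta/r$ (Theorem~\ref{thm:grs}). This gives the exact linear capacity of these targets under complete access. For $2\le r\le s-k$, it lies strictly below the cut-set and strong-partition bounds (Corollary~\ref{cor:complete}).

\item If $\delta\ge2$ and $r>20\delta$, the GRS targets are the only MDS targets with $a_r(T)=\delta/r$ (Theorem~\ref{thm:characterization}). If $\delta=2$, a random target over a sufficiently large field needs a fraction of the GRS value that tends to $1/2$ as $k$ and $s/k$ tend to infinity (Corollary~\ref{cor:half}).
\end{enumerate}
The quantity $a_r(T)$ concerns $\F_q$-linear codes. The worst-case download $k+\delta/r$ remains optimal when nonlinear codes are allowed (Remark~\ref{rmk:worst}), but the converse for GRS targets does not extend to all codes (Remark~\ref{rmk:trace}). Our constructions use many middle nodes, and we do not try to minimize their number.

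Section~\ref{sec:model} sets up the problem and discusses related work. Section~\ref{sec:packing} gives a method for sharing auxiliary rows among instances, from which all our upper bounds follow. Section~\ref{sec:grs} proves the converse for GRS targets. Section~\ref{sec:nongrs} treats the other MDS targets, and Section~\ref{sec:conclusion} lists open questions.

\emph{Notations.} We write $[a]=\{1,\ldots,a\}$ and use $\langle\cdot\rangle$ for the span over $\F_q$. The $j$-th column of $T$ is $\bt_j$, and $T_F$ consists of the columns indexed by $F$. An \emph{information set} is a $k$-set $X$ with $T_X$ invertible, and $T$ is MDS if every $k$-set is an information set. If a matrix $A$ has no zero entry, $A^{\circ}$ denotes the matrix with entries $1/A_{i,j}$.

\section{Model and Preliminaries}\label{sec:model}

Throughout, $T\in\F_q^{k\times s}$ has rank $k$, where $2\le k<s$, and $1\le r\le s-k+1$.

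\subsection{Three-layer networks and global row spaces}

We use the model of \cite{XuGe}. The network $\cN_{s,m,\Sigma}$ has $s$ sources, $m$ middle nodes and one sink. Middle node $i$ has an incoming edge from each source in $\Sigma_i\subseteq[s]$ and one edge to the sink. In an $(\ell,n)$ code, source $j$ holds $\bx_j=(x_{j,1},\ldots,x_{j,\ell})^T\in\F_q^\ell$, each edge carries $n$ symbols, and the sink recovers $\sum_j x_{j,a}\bt_j$ for every instance $a\in[\ell]$. The \emph{download} of the code is $mn/\ell$. The linear computing capacity $C_{\rm lin}(\cN_{s,m,\Sigma},T)$ is the supremum of $\ell/n$ over $\F_q$-linear codes.

A linear form in the source symbols is a row of length $s\ell$. We also view it as an $\ell\times s$ matrix whose $(a,j)$ entry is the coefficient of $x_{j,a}$. It is \emph{supported on} $F\subseteq[s]$ if its columns outside $F$ vanish, and it is \emph{$r$-sparse} if it has at most $r$ nonzero columns. In this notation, the lifted target space is
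\[
    \sC_T^{(\ell)}=\Row(I_\ell\otimes T)=\{MT:M\in\F_q^{\ell\times k}\}.
\]
By \cite[Theorem~3]{XuGe}, a linear $(\ell,n)$ code exists if and only if one can choose $n$ rows supported on $\Sigma_i$, for each $i\in[m]$, so that the span of all $mn$ rows contains $\sC_T^{(\ell)}$.

\subsection{The auxiliary dimension}

\begin{dfn}[Auxiliary dimension]
An \emph{$r$-sparse cover} of $T$ with block length $\ell$ is a space $\sW\supseteq\sC_T^{(\ell)}$ that is spanned by $r$-sparse rows. The \emph{auxiliary dimension} of $T$ is
\[
    a_r(T)\triangleq\inf_{\ell,\sW}\frac{\dim\sW-k\ell}{\ell},
\]
where the infimum runs over all block lengths and all $r$-sparse covers.
\end{dfn}

This quantity describes the best network for $T$.

\begin{lem}\label{lem:operational}
The supremum of $C_{\rm lin}(\cN_{s,m,\Sigma},T)/m$, over all $m$ and all $\Sigma$ with $|\Sigma_i|\le r$, equals $1/(k+a_r(T))$.
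\end{lem}
\begin{pf}
The rows of a linear $(\ell,n)$ code span an $r$-sparse cover, so $mn\ge(k+a_r(T))\ell$. Conversely, an $r$-sparse cover $\sW$ has a basis of $r$-sparse rows. Giving each basis row its own middle node yields an $(\ell,1)$ code with $m=\dim\sW$.
\end{pf}

\subsection{Generalized Reed--Solomon targets}

The matrix $T$ is \emph{GRS} if there are pairwise linearly independent $\bp_1,\ldots,\bp_s\in\F_q^2$ and a basis $f_1,\ldots,f_k$ of the binary forms of degree $k-1$ such that each $\bt_j$ is a nonzero multiple of
\[
    f(\bp_j)\triangleq(f_1(\bp_j),\ldots,f_k(\bp_j))^T .
\]
This includes the doubly extended codes. Every GRS matrix is MDS. For an MDS target, we call a set $F$ of at least $k+2$ sources GRS if $T_F$ is GRS. A superset of a non-GRS set is non-GRS.

The first part of the next lemma is the Cauchy-matrix criterion of Roth and Seroussi \cite{RS} and Roth and Lempel \cite{RL}. We include its short proof.

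\begin{lem}\label{lem:cauchy}
Let $T$ be MDS and let $F\subseteq[s]$ with $|F|\ge k+2$.
\begin{enumerate}
\item Let $Y\subseteq F$ be a $k$-set and $A=T_Y^{-1}T_{F\setminus Y}$. Then $\Rank(A^\circ)\ge2$, with equality if and only if $F$ is GRS.
\item If $F$ is non-GRS, then every $(k+2)$-subset $F_0$ of $F$ is contained in a non-GRS $(k+3)$-subset of $F$.
\end{enumerate}
\end{lem}
\begin{pf}
All entries and all $2\times2$ minors of $A$ are nonzero because $T$ is MDS. Hence the same holds for $A^\circ$.

Given pairwise independent vectors $\bp_j$, $j\in F$, consider the Lagrange basis $f_y(\bp)=\prod_{y'\in Y\setminus\{y\}}\det(\bp_{y'},\bp)$, $y\in Y$. Its value at $\bp_y$ is a nonzero multiple of the $y$-th unit vector. Its value at $\bp_j$, $j\notin Y$, is a nonzero multiple of $(1/\det(\bp_y,\bp_j))_{y\in Y}$. Thus, if $F$ is GRS, then $A^\circ$ equals $(\det(\bp_y,\bp_j))_{y,j}$ up to row and column scaling, and it has rank two. Conversely, a rank-two matrix $A^\circ$ can be written as $(\det(\bp_y,\bp_j))_{y,j}$. Its nonzero entries and minors make these vectors pairwise independent, and the same Lagrange basis shows that $F$ is GRS.

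For the second part, choose $Y\subseteq F_0$. The two columns of $A^\circ$ indexed by $F_0\setminus Y$ are independent. Since $\Rank(A^\circ)\ge3$, some column $j$ lies outside their span, and $F_0\cup\{j\}$ is non-GRS.
\end{pf}

\subsection{Related models and prior results}

\subsubsection{Prescribed access}
Linearly separable computation has been studied under cyclic assignment \cite{Wan} and under an arbitrary prescribed assignment \cite{Zhang}. Capacities for three sources are determined in \cite{Guang}. For an MDS target, Xu and Ge \cite[Lemma~3 and Remark~2]{XuGe} showed that the cut-set and strong-partition bounds both equal
\begin{equation}\label{eq:cut}
    \min_{\emptyset\ne F\subseteq[s]}\frac{|\{i:\Sigma_i\cap F\ne\emptyset\}|}{\min\{k,|F|\}} .
\end{equation}
These bounds, and the rates achieved in \cite{XuGe}, are the same for all MDS targets of a given size.

Sun \cite{Sun} showed that, for users with linearly dependent observations, the capacity can depend on a cross-ratio and hence on more than rank data. In that example the $\F_q$-linear capacity is the same for all cross-ratios. Here the sources are independent, and it is the $\F_q$-linear optimum that separates MDS targets.

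\subsubsection{Designed access}
The closest work is that of Namboodiri \emph{et al.} \cite{NPME25,NPME26}, who optimize the access sets for linear codes with $\ell=1$. They achieve the download $\min\{s,k\lceil s/(k+r-1)\rceil\}$ for every target \cite[Theorem~1]{NPME25}. They also prove a worst-case lower bound that tends to $ks/(k+r-1)$ as $q\to\infty$ \cite[Corollary~1]{NPME26}. That bound counts targets against codes, so it neither identifies a hard target nor applies to long blocks.

For $\ell=1$, the least dimension of an $r$-sparse cover is the \emph{outer dimension} of Paturi and Pudl\'ak \cite{PP}, which governs linear static data structures \cite{DGW}. Thus $k+a_r(T)$ is an amortized outer dimension in which sparsity is counted in sources.

\section{Sharing Auxiliary Rows Among Instances}\label{sec:packing}

If the sink knows some source symbols, it can remove them from a target row and leave a sparser row. Sending these symbols separately is wasteful. We instead add up symbols that belong to different sources and different instances. The sums are indexed by subsets, as in coded caching \cite{MAN} and in layered and determinant regenerating codes \cite{Tian,EM}. We begin with a small case.

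\begin{example}\label{ex:small}
Let $s=5$, $k=r=2$ and $T_{\{1,2\}}=I_2$. Label three instances by the elements of $S=\{3,4,5\}$. For each pair $\{a,j\}\subseteq S$, a node observing $\{a,j\}$ sends the auxiliary symbol $y_{aj}=x_{a,j}+x_{j,a}$. For $i\in\{1,2\}$ and $a\in S$, a node observing $\{i,a\}$ sends
\[
    x_{i,a}+T_{i,a}x_{a,a}-\sum_{j\in S\setminus\{a\}}T_{i,j}x_{a,j}.
\]
Adding $\sum_{j\in S\setminus\{a\}}T_{i,j}y_{aj}$ gives the $i$-th target value of instance $a$. Nine symbols compute three instances, so the download is $3$. For an MDS target, the cyclic network needs at least $10/3$.
\end{example}

\subsection{Templates and the packing lemma}

A template records which partial information about the sources would make the target computable with sparse rows.

\begin{dfn}[Template]
Let $X,Q\subseteq[s]$ be disjoint. Let $\sR_j\subseteq\F_q^b$, $j\in Q$, be subspaces, and set $\sR_j=\{\Zero\}$ for $j\in X$. A matrix $M\in\F_q^{b\times k}$ \emph{agrees} at $j\in X\cup Q$ if $M\bt_j\in\sR_j$. The family $(\sR_j)_{j\in Q}$ is a \emph{template of length $b$ on $(X,Q)$} if the matrices that agree at $s-r$ or more indices span $\F_q^{b\times k}$.
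\end{dfn}

\begin{lem}[Packing]\label{lem:packing}
Let $X\subseteq[s]$ and $S=[s]\setminus X$. Let $1\le h\le|S|$, and suppose that $r'\triangleq|S|-h+1\le r$. Fix integers $b,\alpha_1,\ldots,\alpha_h$. Suppose that, for every sequence $j_1,\ldots,j_h$ of distinct elements of $S$, there is a template of length $b$ on $(X,\{j_1,\ldots,j_h\})$ with $\dim\sR_{j_i}=\alpha_i$ for all $i$. Then
\[
    a_r(T)\le\frac{\alpha_1+\cdots+\alpha_h}{b\,r'} .
\]
\end{lem}
\begin{pf}
A direct sum of templates on $(X,Q)$ is a template, because padding a matrix with zero rows preserves its agreements. Summing over the $h$ cyclic shifts of a sequence makes all the dimensions equal and leaves $(\sum_i\alpha_i)/b$ unchanged. We may therefore assume $\alpha_1=\cdots=\alpha_h=\alpha$.

For every $h$-set $Q\subseteq S$, fix a template $(\sR_j^Q)_{j\in Q}$ and a basis $\bu^Q_{j,1},\ldots,\bu^Q_{j,\alpha}$ of each $\sR_j^Q$. Take $\ell=b\binom{|S|}{h}$, and divide an $\ell\times s$ matrix into $b\times s$ blocks indexed by the sets $Q$. For each $(h-1)$-set $H\subseteq S$ and each $\tau\in[\alpha]$, define $V_{H,\tau}\in\F_q^{\ell\times s}$ as follows. For every $j\in S\setminus H$, column $j$ of block $H\cup\{j\}$ is $\bu^{H\cup\{j\}}_{j,\tau}$, and all other entries are zero. Then $V_{H,\tau}$ is supported on the $r'$-set $S\setminus H$, so it is $r$-sparse. Let
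\[
    \sW=\sC_T^{(\ell)}+\langle V_{H,\tau}:H,\tau\rangle .
\]

We check that $\sW$ is spanned by $r$-sparse rows. Fix $Q$ and a matrix $M$ that agrees on a set $Z\subseteq X\cup Q$ with $|Z|\ge s-r$. Consider the target row that equals $MT$ in block $Q$ and is zero elsewhere. Its columns in $Z\cap X$ vanish. For $j\in Z\cap Q$, the only nonzero part of $V_{Q\setminus\{j\},\tau}$ within the columns $X\cup Q$ is the vector $\bu^Q_{j,\tau}$ in column $j$ of block $Q$. Since $M\bt_j\in\sR_j^Q$, subtracting a combination of these rows clears column $j$ and changes no other column in $X\cup Q$. Doing so for every $j\in Z\cap Q$ gives a \emph{corrected row} supported on $[s]\setminus Z$. It is $r$-sparse. By the template property, the corrected rows and the $V_{H,\tau}$ span $\sW$.

Finally,
\[
    \frac{\dim\sW-k\ell}{\ell}\le\frac{\alpha\binom{|S|}{h-1}}{b\binom{|S|}{h}}=\frac{\alpha h}{b\,r'} .
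\]
\end{pf}

\subsection{A bound for every target}

\begin{thm}\label{thm:universal}
Every rank-$k$ target satisfies $a_r(T)\le\delta/r$. More precisely, let $X$ be an information set, and take one middle node for each $r$-subset of $[s]$ that meets $X$ in at most one element. This network has a linear $(\ell,1)$ code with $\ell=\binom{s-k}{r-1}$ and download $k+\delta/r$.
\end{thm}
\begin{pf}
If $\delta=0$, the nodes send the $k$ rows of $T_X^{-1}T$. Suppose that $\delta\ge1$, and let $S=[s]\setminus X$. For a $\delta$-set $Q\subseteq S$, take $b=1$ and $\sR_j=\F_q$ for all $j\in Q$. The row of $T_X^{-1}$ indexed by $x\in X$ agrees on $(X\setminus\{x\})\cup Q$, which has $k-1+\delta=s-r$ elements. These rows span $\F_q^{1\times k}$, so we have a template. Lemma~\ref{lem:packing} applies with $h=\delta$, $\alpha=1$ and $r'=r$, and it gives $a_r(T)\le\delta/r$.

The construction has $\ell=\binom{s-k}{\delta}=\binom{s-k}{r-1}$. It uses one auxiliary row for each $r$-subset of $S$ and one corrected row for each set $\{x\}\cup(S\setminus Q)$. These are exactly the stated access sets, and their number is $\binom{s-k}{r}+k\ell=(k+\delta/r)\ell$.
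\end{pf}

\begin{rmk}[The worst case over all codes]\label{rmk:worst}
Over every field, the non-MDS target $(x_1,\ldots,x_{k-1},x_k+\cdots+x_s)$ needs download $k+\delta/r$, even with nonlinear codes. Let the sources be independent and uniform, let $\by=(\by_1,\ldots,\by_m)$ be the messages to the sink, and measure entropy in $q$-ary units. For $j\ge k$, the messages and the other sources determine $\bx_j$. Hence
\[
    \ell=H(\by\mid\bx_{[s]\setminus\{j\}})\le\sum_{i:\,j\in\Sigma_i}H(\by_i\mid\by_1,\ldots,\by_{i-1},\bx_{[k-1]}).
\]
Summing over $j\ge k$ gives $(r+\delta)\ell\le rH(\by\mid\bx_{[k-1]})$. Since $\by$ determines $\bx_{[k-1]}$, we obtain $mn\ge H(\by)=(k-1)\ell+H(\by\mid\bx_{[k-1]})\ge(k+\delta/r)\ell$.
\end{rmk}

\section{The Auxiliary Dimension of Reed--Solomon Targets}\label{sec:grs}

The target in Remark~\ref{rmk:worst} is hard because it splits into $k-1$ separate symbols and one long sum. A GRS target has no such splitting. This section shows that it is nevertheless equally hard for linear codes.

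\subsection{A determinant converse}

We discard $(k-1)\ell$ of the transmitted rows and record what the remaining rows must convey.

\begin{lem}\label{lem:pencil}
Suppose that $\bt_1\ne\Zero$, and let $\sW$ be an $r$-sparse cover of $T$ with block length $\ell$. There is a linear map $L:\F_q^k\to\F_q^{\ell\times\ell}$ such that $L(\bt_1)=I_\ell$ and
\begin{equation}\label{eq:pencil}
    \sum_{j=1}^s\Rank L(\bt_j)\le r\bigl(\dim\sW-(k-1)\ell\bigr).
\end{equation}
\end{lem}
\begin{pf}
Let $N=\dim\sW$, and let the rows of $E\in\F_q^{N\times s\ell}$ be an $r$-sparse basis of $\sW$. There is a matrix $D\in\F_q^{k\ell\times N}$ with $DE=I_\ell\otimes T$. If $E^{(j)}$ is the $N\times\ell$ submatrix of $E$ that belongs to source $j$, then $DE^{(j)}=I_\ell\otimes\bt_j$.

The matrix $D$ has rank $k\ell$. Hence we can choose $B\subseteq[N]$ with $|B|=(k-1)\ell$ such that the columns of $D_B$ and of $I_\ell\otimes\bt_1$ together form a basis of $\F_q^{k\ell}$. Define $\Pi\in\F_q^{\ell\times k\ell}$ by $\Pi D_B=\Zero$ and $\Pi(I_\ell\otimes\bt_1)=I_\ell$, and put
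\[
    L(\bt)=\Pi(I_\ell\otimes\bt).
\]
Then $L(\bt_j)=(\Pi D)E^{(j)}$, and the columns of $\Pi D$ indexed by $B$ are zero. Thus $\Rank L(\bt_j)$ is at most the number of nonzero rows of $E^{(j)}$ outside $B$. Each of the $N-|B|$ row indices outside $B$ is counted for at most $r$ sources, which proves \eqref{eq:pencil}.
\end{pf}

For a GRS target, the ranks in \eqref{eq:pencil} are controlled by the degree of one determinant. We count its zeros with multiplicity, as Guruswami and Kopparty do for subspace designs \cite{GK}.

\begin{thm}\label{thm:grs}
If $T$ is GRS, then $a_r(T)=\delta/r$ for every $1\le r\le s-k+1$.
\end{thm}
\begin{pf}
By Theorem~\ref{thm:universal}, only the lower bound remains. Take an $r$-sparse cover $\sW$ and the map $L$ of Lemma~\ref{lem:pencil}. The entries of $L(f(\bp))$ are binary forms of degree $k-1$ in $\bp$. Therefore
\[
    \Delta(\bp)\triangleq\det L(f(\bp))
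\]
is a form of degree $(k-1)\ell$, and $\Delta(\bp_1)\ne0$.

Let $c_j=\ell-\Rank L(\bt_j)$. After multiplication on the right by a constant invertible matrix, $c_j$ columns of $L(f(\bp))$ vanish at $\bp_j$. Their entries are divisible by the linear form $\det(\bp_j,\bp)$, so $\det(\bp_j,\bp)^{c_j}$ divides $\Delta$. These linear forms are pairwise coprime, and hence $\sum_jc_j\le(k-1)\ell$. Now \eqref{eq:pencil} gives
\[
    r\bigl(\dim\sW-(k-1)\ell\bigr)\ge(s-k+1)\ell=(r+\delta)\ell .
\]
Thus $\dim\sW-k\ell\ge\delta\ell/r$.
\end{pf}

\begin{rmk}[Algebraic-geometry targets]
Suppose that the rows of $T$ are evaluations of functions in a Riemann--Roch space $\mathcal L(G)$ at $s$ distinct rational points outside the support of $G$. Relabel the sources so that $\bt_1\ne\Zero$. Then $\Delta$ is a nonzero element of $\mathcal L(\ell G)$, so $\sum_jc_j\le\ell\deg G$. The same proof gives $a_r(T)\ge(s-\deg G)/r-1$.
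\end{rmk}

\subsection{The complete access system}

Let $\mathcal K_{s,r}$ be the network with one middle node for each $r$-subset of $[s]$. For GRS targets, it attains the supremum in Lemma~\ref{lem:operational}.

\begin{cor}\label{cor:complete}
Every MDS target satisfies
\begin{equation}\label{eq:complete}
    C_{\rm lin}(\mathcal K_{s,r},T)\ge\frac{\binom sr}{k+\delta/r},
\end{equation}
with equality if $T$ is GRS. For $2\le r\le s-k$, the right-hand side is strictly smaller than the bound \eqref{eq:cut}.
\end{cor}
\begin{pf}
Run the code of Theorem~\ref{thm:universal} once for every $k$-set $X$, on separate instances. The number of sets $X$ that meet a given $r$-set in at most one element does not depend on that $r$-set. Hence all nodes have the same load, and the download is still $k+\delta/r$. This proves \eqref{eq:complete}. Equality for GRS targets follows from Theorem~\ref{thm:grs} and Lemma~\ref{lem:operational}.

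Put $m=\binom sr$, $m_0=\binom{s-k}{r}$ and $m_1=k\binom{s-k}{r-1}$. The function $t\mapsto m-\binom{s-t}{r}$ is nondecreasing and concave on $\{0,\ldots,s\}$ and vanishes at zero. Thus \eqref{eq:cut} is minimized at $|F|=k$ and equals $(m-m_0)/k$. The right-hand side of \eqref{eq:complete} is $mm_1/(k(m_0+m_1))$. The difference is
\[
    \frac{m_0(m-m_0-m_1)}{k(m_0+m_1)} .
\]
For $2\le r\le s-k$, we have $m_0>0$, and some $r$-set meets a given $k$-set in at least two elements, so $m>m_0+m_1$.
\end{pf}

For the parameters of Example~\ref{ex:small}, every MDS target is GRS. Its linear capacity over $\mathcal K_{5,2}$ is $10/3$, whereas \eqref{eq:cut} equals $7/2$.

\begin{rmk}[Linearity over $\F_q$ is needed]\label{rmk:trace}
As in Reed--Solomon repair \cite{GW} and in \cite{Sun}, codes that are linear only over a subfield can do better. Let $q=2^\mu$ with $\mu\ge3$, and regard one instance as a function $x:\F_q\to\F_q$. Take the GRS target $T=(\lambda^i)_{0\le i\le q-3,\,\lambda\in\F_q}$, whose kernel consists of the affine functions. Here $k=q-2$ and $a_2(T)=1/2$. Consider the bits
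\[
    \Tr\frac{x(\lambda)+x(\lambda')}{\lambda+\lambda'},\qquad\lambda\ne\lambda',
\]
where $\Tr$ is the trace to $\F_2$. Let $K$ be their common kernel, and let $K_0$ be its subspace of affine functions, which has dimension $2\mu-1$ over $\F_2$.

Suppose that $K\ne K_0$. The translations of $\F_q$ form a $2$-group, so they fix a nonzero class in $K/K_0$. Choose a representative $x$ with $x(0)=0$. Then $x(\lambda+\beta)+x(\lambda)+x(\beta)$ is $\F_q$-linear in $\lambda$ and symmetric, so it equals $c\lambda\beta$. Setting $\beta=\lambda$ gives $c=0$. Thus $x$ is additive, say $x(\lambda)=\sum_{i<\mu}c_i\lambda^{2^i}$, and $\Tr(x(\lambda)/\lambda)=0$ for all $\lambda\ne0$. The exponents $2^j(2^i-1)$, for $1\le i<\mu$ and $0\le j<\mu$, are distinct and nonzero modulo $q-1$. Hence $c_i=0$ for $i\ge1$ and $x\in K_0$, a contradiction.

Therefore $\mu q-(2\mu-1)=\mu k+1$ of these bits determine $Tx$. The download is $k+1/\mu$, which is less than $k+1/2$.
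\end{rmk}

\section{MDS Targets That Are Not Reed--Solomon}\label{sec:nongrs}

We now ask whether Theorem~\ref{thm:grs} extends to all MDS targets. It does for $\delta\le1$, but it can fail as soon as $\delta\ge2$.

\subsection{A converse for all MDS targets}

\begin{lem}\label{lem:mds}
If $T$ is MDS and $r\le s-k$, then $a_r(T)\ge1/(s-k)$. In particular, $a_r(T)=\delta/r$ for every MDS target when $\delta\le1$.
\end{lem}
\begin{pf}
Let $\sW$ be an $r$-sparse cover and $X$ an information set. Write $\sW=\sC_T^{(\ell)}\oplus\mathscr V$, where $\mathscr V$ consists of the elements of $\sW$ whose columns in $X$ vanish. Let $\sR\subseteq\F_q^\ell$ be spanned by all columns of all elements of $\mathscr V$. Then $\dim\sR\le(s-k)\dim\mathscr V$.

An $r$-sparse element $MT+V$, with $V\in\mathscr V$, vanishes on some $k$-set $Z$. Hence $M=-V_ZT_Z^{-1}$ has all its columns in $\sR$. The $r$-sparse elements span $\sW$, so these matrices $M$ span $\F_q^{\ell\times k}$. Thus $\sR=\F_q^\ell$ and $\dim\mathscr V\ge\ell/(s-k)$. The last statement follows from this and Theorem~\ref{thm:universal}.
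\end{pf}

\subsection{Achievability results}

The next two theorems are proved below, each by constructing a template.

\begin{thm}\label{thm:characterization}
Let $T$ be MDS and let $\delta\ge2$.
\begin{enumerate}
\item If $T$ is not GRS and $r\ge6$, then
\[
    a_r(T)\le\frac{\delta-1/4}{r-5}.
\]
Consequently, for $r>20\delta$, we have $a_r(T)=\delta/r$ if and only if $T$ is GRS.
\item If $r\ge2$ and no $(k+3)$-set of sources is GRS, then $a_r(T)\le(\delta-1/4)/(r-1)$. This is less than $\delta/r$ when $r>4\delta$.
\end{enumerate}
\end{thm}

By Lemma~\ref{lem:cauchy}, a non-GRS target is one for which $A^\circ$ has rank at least three. Full rank gives a larger saving in the numerator.

\begin{thm}\label{thm:generic}
Let $T$ be MDS, with $r\ge k\ge4$ and $\delta\ge2$. Suppose that there is a $k$-set $X$ such that $(T_Y^{-1}T_X)^\circ$ is invertible for every $k$-set $Y$ disjoint from $X$. Then
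\[
    a_r(T)\le\frac{\delta-1+2/(k-1)}{r-k+1}.
\]
\end{thm}

\begin{cor}\label{cor:half}
Fix $k\ge4$ and $s\ge2k+1$, and let $r=s-k-1$. A uniformly random $T\in\F_q^{k\times s}$ is, with probability $1-O_{k,s}(1/q)$, an MDS matrix with
\[
    \frac1{s-k}\le a_r(T)\le\frac{k+1}{k-1}\cdot\frac1{s-2k}.
\]
Both bounds are asymptotic to half of the GRS value $2/(s-k-1)$ as $k\to\infty$ and $s/k\to\infty$.
\end{cor}
\begin{pf}
Fix $X=[k]$. After denominators are cleared, the hypotheses of Theorem~\ref{thm:generic} say that finitely many polynomials in the entries of $T$ do not vanish. Their number and degrees depend only on $k$ and $s$. The $k\times k$ minors are nonzero polynomials. So is the polynomial for each $Y$, as one sees by setting $T_Y=I_k$ and leaving the entries of $T_X$ indeterminate. The Schwartz--Zippel lemma gives the probability bound. Now apply Lemma~\ref{lem:mds} and Theorem~\ref{thm:generic} with $\delta=2$.
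\end{pf}

Both templates are obtained through one reduction. Call a family $(\sR_j)_{j\in Q_0}$ in $\F_q^b$ a \emph{core} on $(X,Q_0)$ if the matrices that agree at $k+1$ or more indices of $X\cup Q_0$ span $\F_q^{b\times k}$. Since
\begin{equation}\label{eq:core}
    s-r=(k+1)+(\delta-2),
\end{equation}
a core becomes a template when we add any $\delta-2$ further sources with $\sR_j=\F_q^b$. Theorem~\ref{thm:universal} corresponds to a core with $\sum_j\dim\sR_j=2b$. We need cores of smaller total dimension.

\subsubsection{A core on four sources}

The non-GRS hypothesis enters through the following lemma. After a change of variables, it becomes the classical fact that a complete bar framework on non-collinear points in the plane resolves every equilibrium load; see \cite{Whiteley}.

\begin{lem}\label{lem:triangle}
Let $T$ be MDS, let $F$ be a non-GRS set of $k+3$ sources, and let $J\subseteq F$ have three elements. Let $\bw_i\in\F_q^b$, $i\in J$, be pairwise independent vectors with sum zero, and let $P$ be the plane that they span. Then the space
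\[
    \mathscr M=\{M\in\F_q^{b\times k}:M\F_q^k\subseteq P,\ M\bt_i\in\langle\bw_i\rangle\text{ for all }i\in J\}
\]
is spanned by those of its elements that annihilate at least $k-2$ of the columns $\bt_y$, $y\in F\setminus J$.
\end{lem}
\begin{pf}
Let $Y=F\setminus J$ and $A=T_Y^{-1}T_J$, so that $\bt_i=\sum_{y\in Y}A_{y,i}\bt_y$ for $i\in J$. Let $\bb_y\in\F_q^J$ be row $y$ of $A^\circ$. By Lemma~\ref{lem:cauchy}, the nonzero vectors $\bb_y$ span the three-dimensional space $\F_q^J$.

Fix coordinates on $P$ and let $\varphi_i(\bu)=\det(\bw_i,\bu)$. Then $\ker\varphi_i=\langle\bw_i\rangle$, and $(\varphi_i)_{i\in J}$ maps $P$ isomorphically onto the vectors in $\F_q^J$ with coordinate sum zero. A matrix $M$ with image in $P$ is specified by the arbitrary vectors $M\bt_y\in P$, $y\in Y$. Put
\[
    \bz_y=\bigl(A_{y,i}\,\varphi_i(M\bt_y)\bigr)_{i\in J}.
\]
The map $M\bt_y\mapsto\bz_y$ is an isomorphism from $P$ onto the plane $\bb_y^\perp$. Moreover, coordinate $i$ of $\sum_y\bz_y$ is $\varphi_i(M\bt_i)$. Hence $\mathscr M$ is isomorphic to
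\[
    \mathscr Z=\Bigl\{(\bz_y)_{y\in Y}:\bz_y\in\bb_y^\perp,\ \sum_{y\in Y}\bz_y=\Zero\Bigr\},
\]
and $M\bt_y=\Zero$ exactly when $\bz_y=\Zero$. We must show that $\mathscr Z$ is spanned by elements with at most two nonzero components.

For $y\ne y'$ and $\bz\in\bb_y^\perp\cap\bb_{y'}^\perp$, placing $\bz$ at $y$ and $-\bz$ at $y'$ gives such an element. If $\bb_y,\bb_{y'},\bb_{y''}$ form a basis, then
\[
    \bb_y^\perp=(\bb_y^\perp\cap\bb_{y'}^\perp)+(\bb_y^\perp\cap\bb_{y''}^\perp).
\]
In that case we can clear component $y$ of any element of $\mathscr Z$ by subtracting two such elements, changing otherwise only the components $y'$ and $y''$.

Choose a basis $\bb_{y_1},\bb_{y_2},\bb_{y_3}$. Every other $\bb_y$ forms a basis with two of these vectors, so all components outside $\{y_1,y_2,y_3\}$ can be cleared. Then clear component $y_1$ using $y_2$ and $y_3$. What remains has at most two nonzero components.
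\end{pf}

Applying this lemma to the four triples in a set of four sources gives a core of total dimension $7=2b-1$.

\begin{lem}\label{lem:four}
Let $T$ be MDS, let $F$ be a non-GRS set of $k+3$ sources, and label any four of its elements by $1,2,3,4$. With $\be_1,\ldots,\be_4$ the unit vectors of $\F_q^4$, the spaces
\[
    \sR_1=\langle\be_1,\be_2\rangle,\quad
    \sR_2=\langle\be_3,\be_4\rangle,\quad
    \sR_3=\langle\be_1+\be_3,\be_2+\be_4\rangle,\quad
    \sR_4=\langle\be_1+\be_4\rangle
\]
form a core on $(F\setminus[4],[4])$.
\end{lem}
\begin{pf}
Lemma~\ref{lem:cauchy} forces $k\ge3$, so any three columns of $T$ are independent. Let $\sA$ be the span of the matrices that agree at $k+1$ or more indices of $F$. If $J\subseteq[4]$ and $\bw_i\in\sR_i$ for $i\in J$, then the spanning matrices in Lemma~\ref{lem:triangle} agree at $3+(k-2)=k+1$ indices, so $\mathscr M\subseteq\sA$. In particular:
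\begin{itemize}
\item[$(*)$] Let $i,j,l\in[4]$ be distinct, and let $\bw_i\in\sR_i$, $\bw_j\in\sR_j$, $\bw_l\in\sR_l$ be pairwise independent with sum zero. Then $\bw_i\bg\in\sA$ for every $\bg\in\F_q^{1\times k}$ with $\bg\bt_j=\bg\bt_l=0$.
\end{itemize}
Consider the linear map
\[
    \psi:\F_q^{4\times k}\to\bigoplus_{i=1}^3\F_q^4/\sR_i,\qquad
    \psi(M)=(M\bt_i+\sR_i)_{i=1}^3 .
\]
It suffices to prove that $\sA$ contains $\ker\psi$ and that $\psi$ maps $\sA$ onto the direct sum.

Apply $(*)$ to the triples $(\be_1,\be_3,-\be_1-\be_3)$ and $(\be_2,\be_4,-\be_2-\be_4)$. For $\{i,j,l\}=[3]$, it follows that $\bw\bg\in\sA$ whenever $\bw\in\sR_i$ and $\bg\bt_j=\bg\bt_l=0$. Choose row vectors $\bg_1,\bg_2,\bg_3$ dual to $\bt_1,\bt_2,\bt_3$. If $M\in\ker\psi$, then each $(M\bt_i)\bg_i$ lies in $\sA$. The remainder $M-\sum_{i=1}^3(M\bt_i)\bg_i$ annihilates $\bt_1,\bt_2,\bt_3$. It is therefore a sum of matrices $\be_u\bg$ with $\bg$ annihilating these three columns, and each $\be_u$ lies in $\sR_1$ or $\sR_2$. Hence $\ker\psi\subseteq\sA$.

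Next, for $\{i,j,l\}=[3]$, write $\be_1+\be_4=\bw_i+\bw_j$ with $\bw_i\in\sR_i$ and $\bw_j\in\sR_j$:
\[
\begin{array}{c|c|c}
(i,j,l)&\bw_i&\bw_j\\\hline
(1,2,3)&\be_1&\be_4\\
(1,3,2)&\be_1-\be_2&\be_2+\be_4\\
(2,3,1)&\be_4-\be_3&\be_1+\be_3
\end{array}
\]
In each line, $\bw_i$ and $\bw_j$ form a basis of $\F_q^4/\sR_l$. Choose $\bg$ with $\bg\bt_j=\bg\bt_4=0$ and $\bg\bt_l=1$. By $(*)$ for the sources $i,j,4$, the matrix $\bw_i\bg$ lies in $\sA$. Its image under $\psi$ is $\bw_i+\sR_l$ in summand $l$ and zero in the other two summands. The same argument applies to $\bw_j$. Thus $\psi(\sA)$ contains each of the three summands.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:characterization}]
In the first case, Lemma~\ref{lem:cauchy} provides a non-GRS set $X$ of $k+3$ sources. In the second case, let $X$ be any set of $k-1$ sources. Thus $|X|=k-2+u$, with $u=5$ or $u=1$, respectively. In both cases, $X\cup Q_0$ is non-GRS for every $4$-set $Q_0\subseteq S=[s]\setminus X$.

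Let $h=\delta+2$. Then $|S|-h+1=r-u\ge1$. Given distinct $j_1,\ldots,j_h\in S$, put $Q_0=\{j_1,\ldots,j_4\}$. Apply the second part of Lemma~\ref{lem:cauchy} to a $(k+2)$-subset of $X\cup Q_0$ that contains $Q_0$. We obtain a non-GRS $(k+3)$-set $F$ with $Q_0\subseteq F\subseteq X\cup Q_0$. Lemma~\ref{lem:four} gives a core on $(F\setminus Q_0,Q_0)$, and hence on $(X,Q_0)$. By \eqref{eq:core}, it extends to a template of length $4$ with dimensions $(2,2,2,1,4,\ldots,4)$. Lemma~\ref{lem:packing} now yields
\[
    a_r(T)\le\frac{7+4(\delta-2)}{4(r-u)}=\frac{\delta-1/4}{r-u}.
\]
This is less than $\delta/r$ exactly when $r>4u\delta$. Together with Theorem~\ref{thm:grs}, this proves both parts.
\end{pf}

\subsubsection{A core on $k+1$ sources}

Under the stronger hypothesis of Theorem~\ref{thm:generic}, one dimension per source is enough.

\begin{pf}[Proof of Theorem~\ref{thm:generic}]
Let $S=[s]\setminus X$ and $h=k+\delta-1$, so that $|S|-h+1=r-k+1\ge1$. Let $Q_0\subseteq S$ be any $(k+1)$-set. Fix $x_0\in X$, and let $\bw_i$, $i\in Q_0$, be the image of $\bt_i$ in $\F_q^k/\langle\bt_{x_0}\rangle\cong\F_q^{k-1}$. Since $T$ is MDS, any $k-1$ of these vectors form a basis. We claim that the lines $\sR_i=\langle\bw_i\rangle$ form a core on $(X,Q_0)$ with $b=k-1$.

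Let $\sA$ be the span of the matrices with at least $k+1$ agreements. Fix $j\in Q_0$, and put $Y=Q_0\setminus\{j\}$ and $A=T_Y^{-1}T_X$. There is a relation $\sum_{i\in Y}\rho_i\bw_i=\Zero$ with every $\rho_i\ne0$. For $x\in X$, define $M_x$ on the basis $(\bt_i)_{i\in Y}$ by
\[
    M_x\bt_i=\frac{\rho_i}{A_{i,x}}\,\bw_i .
\]
Then $M_x\bt_x=\sum_{i\in Y}A_{i,x}M_x\bt_i=\Zero$. Thus $M_x$ agrees on $Y\cup\{x\}$ and lies in $\sA$. Because $A^\circ$ is invertible, the $k$ matrices $M_x$ span the space of all $M$ with $M\bt_i\in\langle\bw_i\rangle$ for every $i\in Y$.

For distinct $i,j\in Q_0$, let $\bg_{ij}$ be the row vector with $\bg_{ij}\bt_j=1$ and $\bg_{ij}\bt_l=0$ for $l\in Q_0\setminus\{i,j\}$. The preceding paragraph shows that $\bw_i\bg_{ij}\in\sA$. For fixed $i$, the vectors $\bg_{ij}$ form the basis dual to $(\bt_j)_{j\in Q_0\setminus\{i\}}$. Hence $\bw_i\bg\in\sA$ for every $i\in Q_0$ and every $\bg$. Since the $\bw_i$ span $\F_q^{k-1}$, the claim follows.

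By \eqref{eq:core} and Lemma~\ref{lem:packing},
\[
    a_r(T)\le\frac{(k+1)+(k-1)(\delta-2)}{(k-1)(r-k+1)}=\frac{\delta-1+2/(k-1)}{r-k+1}.
\]
\end{pf}

\section{Conclusion}\label{sec:conclusion}

When the access size is $r=s-k+1-\delta$ and the network and block length may be chosen freely, a rank-$k$ target needs at most $\delta/r$ auxiliary rows per instance. For $\F_q$-linear codes, GRS targets need exactly this many. They are the only MDS targets that do when $\delta\ge2$ and $r>20\delta$. The converse uses the low degree of the curve on which the columns of a GRS matrix lie. In the stated range, a single set of $k+3$ columns that lies on no such curve already gives a cheaper code.

Three questions remain open. First, we do not know whether the characterization holds for all $2\le r\le s-k-1$. The restriction on $r$ arises because the auxiliary rows in Section~\ref{sec:nongrs} use fewer than $r$ sources, and the smallest undecided case is $(s,k,r)=(6,3,2)$. Second, the exact auxiliary dimension of a generic target is unknown in general, even for $\delta=2$. Third, it would be useful to know how many middle nodes are needed to approach $\delta/r$.

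\end{document}
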